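# WHOLE-SEQUENCE CONVERGENCE AND RATES FOR TENSOR COMPLETION VIA MINIMUM AND MAXIMUM OPTIMIZATION WITH NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MIN-MAX algorithm of Wang and Xue completes a noisy tensor by minimizing a convex combination of the smallest and largest nuclear norms of its unfoldings. Their main theorem states that a subsequence of the iterates converges to a stationary point. We show that this fails for their geometric thresholds, and we prove a stronger theorem after changing only the thresholds. Stationarity is defined through the convex hull of the subdifferentials of the active modes. If the thresholds are square summable but not summable, the whole sequence converges to a stationary point. Thresholds of order $k^{-1/2}$ give a stationarity residual $O(n^{-1/2})$ at the best of the iterates $n,\dots,2n-1$, with a constant depending on the data and the run. For square summable, nonsummable thresholds, a variant that stores one run per mode converges to a global minimizer. The analysis uses no Kurdyka-Łojasiewicz inequality. It also covers the projected subgradient method for any minimum of finitely many convex functions on a compact convex set.

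*Mathematics subject classification:* 90C26, 90C47, 15A69.

*Key words:* Tensor completion with noise, Minimum and maximum optimization, Whole-sequence convergence, Convergence rate.

## 1. Introduction

Color images, videos and many other data sets are stored as tensors, of which often only some noisy entries are available. Let $\mathcal T\in\mathbb R^{I_1\times\cdots\times I_N}$, $N\ge2$, be observed on an index set $\Omega$ with noise level $\delta\ge0$, and put
$$\mathcal D=\{\mathcal X:\ \|P_\Omega(\mathcal X-\mathcal T)\|_F\le\delta\}.$$
The usual convex model for a completion of low Tucker rank [9, 12] is
$$\min_{\mathcal X\in\mathcal D}\ \sum_{i=1}^N w_i\|\mathcal X_{(i)}\|_*,\qquad w_i\ge0,\quad \sum_i w_i=1. \tag{1.1}$$
Splitting methods for (1.1) threshold all $N$ unfoldings in each iteration. Wang, Zhong and Yan [17] studied models based on the extreme nuclear norms, together with augmented Lagrangian algorithms. For noisy data, Wang and Xue [16] proposed
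$$\min_{\mathcal X\in\mathcal D}\ F(\mathcal X):=\alpha_1\min_i\|\mathcal X_{(i)}\|_*+\alpha_2\max_i\|\mathcal X_{(i)}\|_*, \tag{1.2}$$
where we take $\alpha_1,\alpha_2>0$ and $\alpha_1+\alpha_2=1$. Their algorithm thresholds two unfoldings per iteration, with parameters $\lambda_k=\rho^k\lambda_0$, $0<\rho<1$. Their main result [16, Theorem 4.1] asserts that the iterates are bounded and that a subsequence converges to a stationary point.

This algorithm resembles an incremental proximal method with steps $\lambda_k$. For convex objectives, such methods and the subgradient method converge when $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$ [1, 2]. Rates are also known for weakly convex objectives [7]. In general, $F$ belongs to neither class.

For tame nonconvex functions, Davis et al. [8] proved that cluster points of bounded subgradient sequences are stationary. Lai and Song [10] obtained convergence of the whole bounded sequence for decreasing steps of order $1/k$, for functions definable in a polynomially bounded o-minimal structure. Chzhen and Schechtman [4] gave another proof, and a rate for Riemannian gradients whose exponent deteriorates with the number of dimensions in a stratification. For minima of finitely many convex functions, Dao and Tam [6] proved local convergence of proximal algorithms near strong fixed points, and global convergence when all pieces are active at such a point. These results do not cover the iteration of [16], which selects its modes at points other than those it thresholds and does not project them exactly.

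### 1.1. The Main Results

Stationarity is understood in the sense of (3.1), and $r$ is the residual (3.2). Theorem 4.1 concerns the iteration of [16] with any starting point, any tie-breaking rule and any positive thresholds satisfying $\lambda_k\to0$ and $\sum\lambda_k=\infty$. The thresholds need not be monotone.

1. The objective values converge, and all cluster points are stationary.
2. The errors in objective value and in $r$ obey the weighted estimate known from convex optimization, with a constant depending on the data and the run. For $\lambda_k=\lambda_0/\sqrt{k+1}$, the best iterate with $n\le k<2n$ has error $O(n^{-1/2})$.
3. If also $\sum\lambda_k^2<\infty$, the whole sequence converges.

The first assertion is of the type known from [8]. To our knowledge, the second and third are new even for the subgradient method on a minimum of finitely many convex functions over a compact convex set (Theorem 4.3). For that class, they extend the step range of [4, 10], remove definability, and give a rate exponent independent of the dimension. Our residual differs from the measure used in [4].

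Theorem 5.1 shows that nonsummability is necessary. In particular, [16, Theorem 4.1] is false as stated, even with the parameters used in its experiments. Theorem 4.2 gives convergence to a global minimizer for a variant with square summable, nonsummable thresholds.

The distance estimates below follow the quasi-Fejér technique of [1, 2]. Nearly active index sets are used in [13], and localization by active sets in [6]. Local descent estimates at several scales appear, for stratifications, in [4, 10]. The new ingredients are Lemmas 4.3 and 4.5, which control how far the objective can fall below its limit.

### 1.2. Notation

We write $\|\cdot\|$ for the Frobenius norm, $\mathcal X_{(i)}$ for the mode-$i$ unfolding, and $t_\pm=\max\{\pm t,0\}$. The operator $P_\Omega$ sets the entries outside $\Omega$ to zero, and $\overline\Omega$ is the complement of $\Omega$. Let
$$f_i(\mathcal X)=\|\mathcal X_{(i)}\|_*,\quad f_{\min}=\min_if_i,\quad f_{\max}=\max_if_i,\quad F_i=\alpha_1f_i+\alpha_2f_{\max}.$$
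Then $F=\min_iF_i$. The active set is $J(\mathcal X)=\{i:F_i(\mathcal X)=F(\mathcal X)\}$. For nonempty $J\subseteq\{1,\dots,N\}$, put
$$G_J=\max_{i\in J}F_i,\qquad p_J=\min_{\mathcal D}G_J,$$
and fix a minimizer $\mathcal Z_J\in\mathcal D$. With $L=\max_i\sqrt{I_i}\ge1$, each of these functions is $L$-Lipschitz and is at least $\|\cdot\|$. The functions $f_i$, $F_i$ and $G_J$ are convex.

The map $\operatorname{prox}_{\tau f_i}$ replaces each singular value $\sigma$ of the mode-$i$ unfolding by $(\sigma-\tau)_+$, see [3]. It satisfies
$$\mathcal P=\operatorname{prox}_{\tau f_i}(\mathcal Y)\ \Longrightarrow\ \mathcal Y-\mathcal P\in\tau\,\partial f_i(\mathcal P),\qquad \|\mathcal Y-\mathcal P\|\le L\tau. \tag{1.3}$$

### 1.3. Organization

Section 2 states the algorithms, and Section 3 characterizes the stationary points. Section 4 contains the convergence theory. Section 5 gives the counterexample, and Section 6 concludes.

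## 2. The Algorithms

For $\alpha_1=\alpha_2=1/2$ and $\lambda_k=\rho^k\lambda_0$, the following is the iteration of [16]. We omit its stopping test because we study infinite sequences.

**Algorithm 2.1** (MIN-MAX with general thresholds). Given $\mathcal X^0,\mathcal Y^0$ and $\lambda_k>0$, do for $k=0,1,\dots$:

1. Choose $i_k\in\arg\min_if_i(\mathcal X^k)$ and $j_k\in\arg\max_jf_j(\mathcal Y^k)$.
2. Compute
$$\widetilde{\mathcal X}^{k+1}=\operatorname{prox}_{\alpha_1\lambda_kf_{i_k}}(\mathcal Y^k),\qquad \widetilde{\mathcal Y}^{k+1}=\operatorname{prox}_{\alpha_2\lambda_kf_{j_k}}(\widetilde{\mathcal X}^{k+1}),$$
and put $\widetilde{\mathcal U}^{k+1}=(\widetilde{\mathcal X}^{k+1}+\widetilde{\mathcal Y}^{k+1})/2$.
3. Set $\beta=1$ if $\widetilde{\mathcal U}^{k+1}\in\mathcal D$, and $\beta=\delta/\|P_\Omega(\widetilde{\mathcal U}^{k+1}-\mathcal T)\|$ otherwise.
4. Set
$$\mathcal X^{k+1}=\widetilde{\mathcal X}^{k+1}-(1-\beta)P_\Omega(\widetilde{\mathcal X}^{k+1}-\mathcal T),\qquad \mathcal Y^{k+1}=\widetilde{\mathcal Y}^{k+1}-(1-\beta)P_\Omega(\widetilde{\mathcal Y}^{k+1}-\mathcal T),$$
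and $\mathcal U^{k+1}=(\mathcal X^{k+1}+\mathcal Y^{k+1})/2$.

The tensor $\mathcal U^{k+1}$ is the projection of $\widetilde{\mathcal U}^{k+1}$ onto $\mathcal D$. By (1.3), for $k\ge0$,
$$\|\widetilde{\mathcal X}^{k+1}-\mathcal Y^k\|,\ \|\widetilde{\mathcal Y}^{k+1}-\mathcal Y^k\|\le L\lambda_k,\qquad \|\mathcal X^{k+1}-\mathcal U^{k+1}\|=\|\mathcal Y^{k+1}-\mathcal U^{k+1}\|\le\tfrac12L\lambda_k. \tag{2.1}$$
Since $\mathcal U^k\in\mathcal D$ for $k\ge1$, it follows that
$$\|\mathcal U^{k+1}-\mathcal U^k\|\le\|\widetilde{\mathcal U}^{k+1}-\mathcal U^k\|\le L(\lambda_{k-1}+\lambda_k),\qquad k\ge1. \tag{2.2}$$

To reach a global minimizer, we use the classical idea of enumerating the convex pieces (see [15]), while spending almost all steps on one piece.

**Algorithm 2.2** (Global variant). Keep $N$ copies of Algorithm 2.1, each with its own iteration counter. Copy $i$ always uses $i_k=i$. In round $n=1,2,\dots$:

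1. Perform one step in every copy. Let $v_i$ be the least value of $F_i(\mathcal U^k)$ found so far in copy $i$.
2. With $\Lambda_n=\sum_{k=1}^n\lambda_k$, let $\ell$ be the smallest index such that $v_\ell\le\min_iv_i+\Lambda_n^{-1/2}$.
3. Perform $n$ further steps in copy $\ell$ and output the resulting tensors $\mathcal U^k$.

*Analysis of the complexity.* A step of either algorithm takes two singular value thresholdings and the nuclear norms of the unfoldings of two tensors, as in [16]. Algorithm 2.2 needs $N$ times the storage.

## 3. Optimality Condition

We call $\mathcal X\in\mathcal D$ *stationary* if
$$0\in\alpha_1\operatorname{conv}\bigcup_{i\in J(\mathcal X)}\partial f_i(\mathcal X)+\alpha_2\,\partial f_{\max}(\mathcal X)+\mathcal N_{\mathcal D}(\mathcal X), \tag{3.1}$$
where $\mathcal N_{\mathcal D}$ is the normal cone. For $\delta>0$, this cone consists of the tensors $\mu P_\Omega(\mathcal X-\mathcal T)$ with $\mu\ge0$, where $\mu=0$ if the constraint is inactive.

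Thus (3.1) is condition (3.2) of [16], with the subdifferential of the minimum, which is not defined there, read as the convex hull over the active modes. Theorem 3.2 compares this reading with Clarke's. We measure stationarity on $\mathcal D$ by
$$r(\mathcal X)=\min_{J\neq\emptyset}\ \max\{G_J(\mathcal X)-F(\mathcal X),\ F(\mathcal X)-p_J\}\ \ge0. \tag{3.2}$$
If $r(\mathcal X)\le\varepsilon$, then $\mathcal X$ is a $2\varepsilon$-minimizer of a convex function $G_J$ all of whose pieces are $\varepsilon$-active at $\mathcal X$.

**Lemma 3.1** ([18]). *If $X=U\Sigma V^\top$ is a compact singular value decomposition, then*
$$\partial\|X\|_*=\{UV^\top+W:\ U^\top W=0,\ WV=0,\ \|W\|_2\le1\}.$$

**Theorem 3.1.** *For $\mathcal X\in\mathcal D$, the following are equivalent:*

*(i) $\mathcal X$ is stationary;*

*(ii) $F(\mathcal X)=p_{J(\mathcal X)}$;*

*(iii) $r(\mathcal X)=0$.*

*Every stationary point solves (1.1) for some weights and satisfies $F(\mathcal X)\le\alpha_2^{-1}\min_{\mathcal D}F$.*

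*Proof.* By the maximum and sum rules for convex functions [5, 14], (3.1) says that $0\in\partial G_{J(\mathcal X)}(\mathcal X)+\mathcal N_{\mathcal D}(\mathcal X)$. Since $G_{J(\mathcal X)}(\mathcal X)=F(\mathcal X)$, (i) and (ii) are equivalent. Taking $J=J(\mathcal X)$ in (3.2) shows that (ii) implies (iii).

If $r(\mathcal X)=0$, some $J\subseteq J(\mathcal X)$ has $F(\mathcal X)\le p_J$. As $p_J\le p_{J(\mathcal X)}\le F(\mathcal X)$, (ii) follows.

Expanding the convex hulls in (3.1) gives weights $w_i$ with $0\in\sum_iw_i\partial f_i(\mathcal X)+\mathcal N_{\mathcal D}(\mathcal X)$. Finally, $p_J\le\min_{\mathcal D}f_{\max}\le\alpha_2^{-1}\min_{\mathcal D}F$ for every $J$. □

**Theorem 3.2.** *The convex hull in (3.1) contains the Clarke subdifferential of $f_{\min}$ at $\mathcal X$. The two sets are equal in each of the following cases:*

*(i) $J(\mathcal X)$ has one element;*

*(ii) all active unfoldings have full rank;*

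*(iii) $N\ge3$, $\mathcal X\neq0$, and $\operatorname{rank}\mathcal X_{(j)}<I_j$ for all $j$.*

*Proof.* Case (i) is immediate. The inclusion and case (ii) follow from Clarke's maximum rule [5, Proposition 2.3.12] applied to $-f_{\min}$. That rule is an equality when the active functions are $C^1$.

In case (iii), fix $i\in J(\mathcal X)$. Choose a unit vector $u_i$ in the range of $\mathcal X_{(i)}$, and for each $j\ne i$ a unit vector $u_j$ orthogonal to the range of $\mathcal X_{(j)}$. Put $\mathcal X^t=\mathcal X+t\,u_1\circ\cdots\circ u_N$. Since $N\ge3$, the cross terms vanish, and for all $j$
$$\mathcal X^t_{(j)}(\mathcal X^t_{(j)})^\top=\mathcal X_{(j)}\mathcal X_{(j)}^\top+t^2u_ju_j^\top.$$
For $t>0$, this gives $f_j(\mathcal X^t)=f_j(\mathcal X)+t$ when $j\neq i$. In mode $i$, the rank is unchanged and $f_i(\mathcal X^t)=f_i(\mathcal X)+O(t^2)$. Hence $f_{\min}=f_i$ near $\mathcal X^t$ for small $t>0$.

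By Lemma 3.1 and the constancy of the rank, every element of $\partial f_i(\mathcal X)$ is a limit of elements of $\partial f_i(\mathcal X^t)$ as $t\downarrow0$. The Clarke subdifferential has a closed graph and convex values, so it contains the convex hull in (3.1). □

## 4. Convergence Analysis

We first derive a distance inequality, then a local descent property, and then a bound on the excursions of the objective below its limit. For $1\le a<b$ and $k\ge1$, put
$$S(a,b)=\sum_{l=a-1}^{b-1}\lambda_l^2,\qquad \bar\lambda_k=\sup_{l\ge k-1}\lambda_l,\qquad A_k=\{i:\ F_i(\mathcal U^k)\le F(\mathcal U^k)+L^2\lambda_{k-1}\}.$$
If $[m,n)$ is divided into consecutive integer intervals $[a,b)$, the numbers $S(a,b)$ add up to at most $2S(m,n)$. The letter $C$ denotes constants that may depend on the data and the run, but not on iteration indices.

**Lemma 4.1.** *For all $k\ge0$ and $\mathcal Z\in\mathcal D$,*
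$$\|\mathcal Y^{k+1}-\mathcal Z\|^2\le\|\mathcal Y^k-\mathcal Z\|^2-2\lambda_k\big(F(\mathcal Y^k)-F_{i_k}(\mathcal Z)\big)+\tfrac94L^2\lambda_k^2. \tag{4.1}$$

*Proof.* In the notation of (1.3), the subgradient inequality gives
$$\|\mathcal P-\mathcal Z\|^2\le\|\mathcal Y-\mathcal Z\|^2-2\tau\big(f_i(\mathcal P)-f_i(\mathcal Z)\big).$$
Apply this to both thresholdings. By (2.1) and the choice of $j_k$,
$$f_{i_k}(\widetilde{\mathcal X}^{k+1})\ge f_{\min}(\mathcal Y^k)-L^2\lambda_k,\qquad f_{j_k}(\widetilde{\mathcal Y}^{k+1})\ge f_{\max}(\mathcal Y^k)-L^2\lambda_k.$$
Also $f_{j_k}(\mathcal Z)\le f_{\max}(\mathcal Z)$. Therefore
$$\|\widetilde{\mathcal Y}^{k+1}-\mathcal Z\|^2\le\|\mathcal Y^k-\mathcal Z\|^2-2\lambda_k\big(F(\mathcal Y^k)-F_{i_k}(\mathcal Z)\big)+2L^2\lambda_k^2.$$
This proves (4.1) if $\beta=1$.

If $\beta<1$, then $\|P_\Omega(\mathcal U^{k+1}-\mathcal T)\|=\delta$, so $\|P_\Omega(\mathcal Y^{k+1}-\mathcal T)\|\ge\delta-L\lambda_k/2$. The tensors $\mathcal E=\widetilde{\mathcal Y}^{k+1}-\mathcal Y^{k+1}$ and $P_\Omega(\mathcal Y^{k+1}-\mathcal T)$ are nonnegative multiples of the same tensor supported on $\Omega$. Thus
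$$\langle\mathcal E,\mathcal Z-\mathcal Y^{k+1}\rangle\le\|\mathcal E\|\big(\delta-\|P_\Omega(\mathcal Y^{k+1}-\mathcal T)\|\big)\le\tfrac12L\lambda_k\|\mathcal E\|.$$
Consequently,
$$\|\mathcal Y^{k+1}-\mathcal Z\|^2-\|\widetilde{\mathcal Y}^{k+1}-\mathcal Z\|^2=2\langle\mathcal E,\mathcal Z-\mathcal Y^{k+1}\rangle-\|\mathcal E\|^2\le\tfrac14L^2\lambda_k^2,$$
and (4.1) follows. □

**Lemma 4.2.** *If $\sup_k\lambda_k<\infty$, the iterates are bounded. Moreover, for $1\le a<b$ and $\mathcal Z\in\mathcal D$,*
$$\tfrac12\|\mathcal U^b-\mathcal Z\|^2+2\sum_{k=a}^{b-1}\lambda_k\big(F(\mathcal U^k)-G_{A_k}(\mathcal Z)\big)\le2\|\mathcal U^a-\mathcal Z\|^2+4L^2S(a,b). \tag{4.2}$$

*Proof.* Take $\mathcal Z=P_\Omega(\mathcal T)$ in (4.1) and recall that $F\ge\|\cdot\|$. If $\|\mathcal Y^k\|\ge f_{\max}(\mathcal Z)+\frac98L^2\sup_l\lambda_l$, the distance to $\mathcal Z$ does not increase. Otherwise (4.1) bounds $\|\mathcal Y^{k+1}-\mathcal Z\|$ by a constant. Induction and (2.1) give boundedness.

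Now let $\mathcal Z\in\mathcal D$ be arbitrary. Since $F_{i_k}(\mathcal X^k)=F(\mathcal X^k)$, (2.1) gives $i_k\in A_k$. It also gives $F(\mathcal Y^k)\ge F(\mathcal U^k)-L^2\lambda_{k-1}/2$. Summing (4.1), we obtain
$$\|\mathcal Y^b-\mathcal Z\|^2+2\sum_{k=a}^{b-1}\lambda_k\big(F(\mathcal U^k)-G_{A_k}(\mathcal Z)\big)\le\|\mathcal Y^a-\mathcal Z\|^2+\tfrac{13}4L^2S(a,b).$$
To obtain (4.2), insert
$$\|\mathcal Y^a-\mathcal Z\|^2\le2\|\mathcal U^a-\mathcal Z\|^2+\tfrac12L^2\lambda_{a-1}^2,\qquad \|\mathcal Y^b-\mathcal Z\|^2\ge\tfrac12\|\mathcal U^b-\mathcal Z\|^2-\tfrac14L^2\lambda_{b-1}^2.\qquad\square$$

For the rest of this section, assume
$$\lambda_k>0,\qquad\lambda_k\to0,\qquad\sum_k\lambda_k=\infty. \tag{4.3}$$
Fix $R>0$ with $\|\mathcal U^k-\mathcal Z_J\|\le R$ for all $k\ge1$ and all $J$. In the next lemma, it is essential that $\kappa$ does not depend on $h$.

**Lemma 4.3.** *Let $0<g\le LR$, $\omega=g/(48LR)$ and $\kappa=\omega^{2N}/L^4$. Let $a\ge1$ and $0<h\le g$. Suppose that*
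$$J=\{i:F_i(\mathcal U^a)<F(\mathcal U^a)+h\}\quad\text{satisfies}\quad p_J\le F(\mathcal U^a)-g.$$
*Then there is $b>a$ such that*
$$L\|\mathcal U^k-\mathcal U^a\|\le h\quad(a\le k<b),\qquad\sum_{k=a}^{b-2}\lambda_k\le h/\kappa, \tag{4.4}$$
*and either $S(a,b)\ge\kappa h^2$ or*
$$F(\mathcal U^b)\le F(\mathcal U^a)-\kappa h. \tag{4.5}$$
*If $\bar\lambda_a\le\kappa^2h/4$, then (4.5) holds.*

*Proof.* Put $d_i=F_i(\mathcal U^a)-F(\mathcal U^a)$. At most $N-1$ of these numbers are positive. Hence one of the $N$ intervals $[\omega^{l+1}h,\omega^lh)$, $0\le l<N$, contains none of them. Call it $[\omega s,s)$. Then $\omega^{N-1}h\le s\le h$, and
$$K:=\{i:d_i<s\}=\{i:d_i<\omega s\}\subseteq J.$$

Let $u=s/(16L)$, $t=u/R\in(0,1)$, and $\mathcal Z=(1-t)\mathcal U^a+t\mathcal Z_J\in\mathcal D$. Then $\|\mathcal Z-\mathcal U^a\|\le u$ and $tg=3\omega s$. By convexity,
$$G_K(\mathcal Z)\le(1-t)\big(F(\mathcal U^a)+\omega s\big)+t\big(F(\mathcal U^a)-g\big)\le F(\mathcal U^a)-2\omega s. \tag{4.6}$$

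Let $b>a$ be the first index for which at least one of the following holds:
$$\text{(A)}\ \ F(\mathcal U^b)\le F(\mathcal U^a)-\omega s,\qquad\text{(B)}\ \ \|\mathcal U^b-\mathcal U^a\|>4u,\qquad\text{(C)}\ \ \sum_{k=a}^{b-1}\lambda_k\ge s/\omega.$$
It exists by (4.3), and its minimality gives (4.4).

Suppose that $S(a,b)<\kappa h^2$. Since $\kappa h^2\le\omega^2s^2/L^4$ and $\omega\le1/48$, we have $4L^2S(a,b)\le2u^2$, and $L^2\lambda_{k-1}<\omega s$ for $a\le k<b$. For such $k$ and for $i\in A_k$,
$$F_i(\mathcal U^a)\le F_i(\mathcal U^k)+\tfrac s4\le F(\mathcal U^k)+\omega s+\tfrac s4\le F(\mathcal U^a)+\omega s+\tfrac s2.$$
Thus $d_i<s$, that is, $A_k\subseteq K$. We also have $F(\mathcal U^k)>F(\mathcal U^a)-\omega s$. Now (4.2) and (4.6) yield
$$\tfrac12\|\mathcal U^b-\mathcal Z\|^2+2\omega s\sum_{k=a}^{b-1}\lambda_k\le4u^2.$$
It follows that $\|\mathcal U^b-\mathcal U^a\|\le(1+\sqrt8)u<4u$ and $\sum_{k=a}^{b-1}\lambda_k\le s/(128L^2\omega)$. So (B) and (C) fail, and (A) holds. Since $\omega s\ge\kappa h$, this proves (4.5).

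Finally, (4.4) gives $S(a,b)\le2\bar\lambda_a^2+\bar\lambda_ah/\kappa$. This is less than $\kappa h^2$ when $\bar\lambda_a\le\kappa^2h/4$. □

**Lemma 4.4.** *The values $F(\mathcal U^k)$ converge to a number $c$, and every cluster point of $\{\mathcal U^k\}$ is stationary.*

*Proof.* Suppose that $\liminf F(\mathcal U^k)<\limsup F(\mathcal U^k)$. There are finitely many numbers $p_J$. So we can choose $t$ and $g\in(0,LR]$ such that $[t-2g,t+2g]$ lies strictly between the two limits and contains no $p_J$.

Consider a large index $a$ with $F(\mathcal U^a)\le t$. If $F(\mathcal U^a)<t-g$, then $F(\mathcal U^{a+1})\le t$ by (2.2). Otherwise take $h=g$ in Lemma 4.3. Its set $J$ has $p_J\le G_J(\mathcal U^a)<t+g$, hence $p_J<t-2g\le F(\mathcal U^a)-g$. The lemma gives $b>a$ with $F(\mathcal U^b)\le t$ and with $F(\mathcal U^k)\le t+g$ for $a\le k<b$. Repeating this argument yields $\limsup F(\mathcal U^k)\le t+g$, a contradiction.

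Now let $\mathcal X^*$ be a nonstationary cluster point. By Theorem 3.1, there is $g\in(0,LR]$ with $p_{J(\mathcal X^*)}\le c-2g$. Choose $h\in(0,g]$ such that $F_i(\mathcal X^*)>c+2h$ for all $i\notin J(\mathcal X^*)$. For large $a$ along a subsequence converging to $\mathcal X^*$, the set $J$ of Lemma 4.3 is contained in $J(\mathcal X^*)$, so $p_J\le F(\mathcal U^a)-g$. Then (4.5) holds for arbitrarily large $a$ with the same $\kappa h>0$. This contradicts the convergence of the values. □

Write $\Delta_k=F(\mathcal U^k)-c$. For a convex objective, $\Delta_k$ would be nonnegative. The next lemma replaces that fact.

**Lemma 4.5.** *There are $k_0$, numbers $\eta_k\ge0$, and numbers $\varepsilon_m\to0$ such that, for $k\ge k_0$ and $k_0\le m<n$,*
$$(\Delta_k)_-\le\eta_k,\qquad r(\mathcal U^k)\le\eta_k+C(\Delta_k)_+, \tag{4.7}$$
$$\eta_k\le C\bar\lambda_k, \tag{4.8}$$
$$\sum_{k=m}^{n-1}\lambda_k\eta_k\le\varepsilon_m+CS(m,n). \tag{4.9}$$

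*Proof.* By Lemma 4.4 and Theorem 3.1, $c$ is one of the numbers $p_J$. Define
$$H=\min\{G_J:\ p_J\ge c\},\qquad\theta_k=H(\mathcal U^k)-F(\mathcal U^k).$$
On $\mathcal D$ we have $H\ge\max\{c,F\}$, so $\theta_k\ge(\Delta_k)_-$. At every cluster point $H=F=c$, so $\theta_k\to0$.

Choose $g\in(0,LR]$ such that $p_J<c$ implies $p_J\le c-2g$. Let $\kappa$ be as in Lemma 4.3, and choose $k_0\ge1$ with $\theta_k\le g$ for $k\ge k_0$. Call $k$ *deep* if $\kappa\theta_k>2(\Delta_k)_+$. Put $\eta_k=\theta_k$ if $k$ is deep, and $\eta_k=0$ otherwise.

*Proof of (4.7).* Every index with $\Delta_k<0$ is deep, which gives the first inequality. Inserting into (3.2) a set $J$ that attains $H(\mathcal U^k)$ gives $r(\mathcal U^k)\le\max\{\theta_k,\Delta_k\}$. The second inequality follows with $C=2/\kappa$.

*Descent from a deep index.* Let $a\ge k_0$ be deep, and take $h=\theta_a>0$. The set $J$ of Lemma 4.3 satisfies $G_J(\mathcal U^a)<H(\mathcal U^a)$, so $p_J<c$. Therefore $p_J\le c-2g\le F(\mathcal U^a)-g$, and the lemma provides an index $b=b(a)$. Whenever (4.5) holds,
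$$-\Delta_b\ge-\Delta_a+\kappa\theta_a\ge(\Delta_a)_-+\tfrac12\kappa\theta_a. \tag{4.10}$$

*Proof of (4.8).* Suppose that $a\ge k_0$ is deep and $\theta_a>8\bar\lambda_a/\kappa^3$. Put $d=\kappa\theta_a/2$, so that $\bar\lambda_a<\kappa^2d/4\le\kappa^2\theta_a/4$. Then (4.5) holds, and $-\Delta_b\ge d$. The index $b$ is again deep, with $\theta_b\ge d$ and $\bar\lambda_b\le\kappa^2\theta_b/4$. Repeated use of (4.10) gives infinitely many indices with $-\Delta_k\ge d$. This is impossible, since $\Delta_k\to0$.

*Proof of (4.9).* Use the potential $\Phi_k=(\Delta_k)_-^2\le\theta_k^2$. Let $a\ge k_0$ be deep and $b=b(a)$. If (4.5) holds, (4.10) gives $\Phi_b-\Phi_a\ge\kappa^2\theta_a^2/4$. Otherwise $\theta_a^2\le S(a,b)/\kappa$, while $\Phi_b-\Phi_a\ge-\theta_a^2$. In both cases,
$$\theta_a^2\le4\kappa^{-2}(\Phi_b-\Phi_a)+\kappa^{-1}(1+4\kappa^{-2})S(a,b). \tag{4.11}$$
Since $H-F$ is $2L$-Lipschitz, (4.4) gives $\theta_k\le3\theta_a$ for $a\le k<b$. Hence, for $a\le e<b$,
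$$\sum_{k=a}^{e}\lambda_k\eta_k\le3\theta_a\big(\theta_a/\kappa+\lambda_e\big)\le5\theta_a^2/\kappa+2\lambda_e^2. \tag{4.12}$$
Taking $e=b-1$ and using (4.11), we get
$$\sum_{k=a}^{b-1}\lambda_k\eta_k\le20\kappa^{-3}(\Phi_b-\Phi_a)+CS(a,b). \tag{4.13}$$
If $a$ is not deep, put $b(a)=a+1$. Then $\eta_a=\Phi_a=0$, so (4.13) still holds.

Starting at $a=m$, divide $[m,n)$ into successive blocks $[a,b(a))$, truncating the last one at $n$. Add (4.13) over all blocks except the last, so that the potential terms telescope. The last block is bounded by (4.12) if its first index is deep, and contributes zero otherwise. This gives (4.9) with $\varepsilon_m=25\kappa^{-3}\sup_{k\ge m}\theta_k^2$. □

**Theorem 4.1.** *Run Algorithm 2.1 from any starting point, with any tie-breaking rule and with thresholds satisfying (4.3).*

*(i) The iterates are bounded, $\mathcal X^k-\mathcal Y^k\to0$, and $F(\mathcal U^k)$ converges to a number $c$. Every cluster point is stationary.*

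*(ii) Let $E_k=|F(\mathcal U^k)-c|+r(\mathcal U^k)$. There is a constant $C$, depending on the data and the run, such that for all $1\le m<n$ and $k\ge1$,*
$$\sum_{l=m}^{n-1}\lambda_lE_l\le C\Big(1+\sum_{l=m-1}^{n-1}\lambda_l^2\Big),\qquad E_k\le C\Big(\big(F(\mathcal U^k)-c\big)_++\bar\lambda_k\Big). \tag{4.14}$$

*(iii) If also $\sum_k\lambda_k^2<\infty$, then the whole sequences $\{\mathcal X^k\}$, $\{\mathcal Y^k\}$ and $\{\mathcal U^k\}$ converge to one stationary point.*

*Proof.* Part (i) follows from (2.1) and Lemmas 4.2 and 4.4.

Let $\mathcal X^*$ be a cluster point. Choose $\varrho>0$ with $F_i(\mathcal X^*)>c+3L\varrho$ for all $i\notin J(\mathcal X^*)$. If $\|\mathcal U^k-\mathcal X^*\|\le\varrho$ and $L\lambda_{k-1}\le\varrho$, then every $i\in A_k$ satisfies
$$F_i(\mathcal X^*)\le F(\mathcal U^k)+2L\varrho\le c+3L\varrho.$$
Hence $A_k\subseteq J(\mathcal X^*)$ and $G_{A_k}(\mathcal X^*)=c$.

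Suppose that $a$ is large and that $\mathcal U^a,\dots,\mathcal U^{b-1}$ lie within distance $\varrho$ of $\mathcal X^*$. Combine (4.2) for $\mathcal Z=\mathcal X^*$ with $|\Delta_k|\le\Delta_k+2\eta_k$ and (4.9). This gives, for a constant $C_1$,
$$\tfrac12\|\mathcal U^b-\mathcal X^*\|^2+2\sum_{k=a}^{b-1}\lambda_k|\Delta_k|\le2\|\mathcal U^a-\mathcal X^*\|^2+4\varepsilon_a+C_1S(a,b). \tag{4.15}$$

To prove (iii), let $0<\xi\le\varrho$. By square summability, we can choose $a$ along a subsequence converging to $\mathcal X^*$ so that the right side of (4.15) is at most $\xi^2/2$ for every $b>a$. Induction on $b$ gives $\|\mathcal U^b-\mathcal X^*\|\le\xi$ for all $b\ge a$. Thus $\mathcal U^k\to\mathcal X^*$, and (2.1) gives the same limit for the other two sequences.

To prove (ii), cover the compact set of cluster points by finitely many open balls with centers $\mathcal X_q^*$ and radii $\varrho_q/4$, where $\mathcal X_q^*$ and $\varrho_q$ are as above. Take $m$ so large that, for every $a\ge m$, the tensor $\mathcal U^a$ lies in one of these balls, (4.15) is available, and $4\varepsilon_a\le\min_q\varrho_q^2/8$.

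Starting from $a=m$, choose a ball containing $\mathcal U^a$. Let $b$ be the first index in $(a,n)$ with $\|\mathcal U^b-\mathcal X_q^*\|>\varrho_q$, or $b=n$ if there is none. Continue from $b$ until $n$ is reached. On each block, the right side of (4.15) is at most $\varrho_q^2/4+C_1S(a,b)$. On each block except the last, its left side is at least $\varrho_q^2/2$, so $\varrho_q^2/4\le C_1S(a,b)$. Summing over the blocks gives
$$2\sum_{k=m}^{n-1}\lambda_k|\Delta_k|\le\tfrac14\max_q\varrho_q^2+4C_1S(m,n).$$
Together with (4.7) and (4.9), this proves the first estimate in (4.14). The second follows from (4.7) and (4.8). The finitely many initial indices are absorbed into $C$. □

**Corollary 4.1.** *Let $k(n)$ minimize $F(\mathcal U^k)$ over $n\le k<2n$.*

*(i) If $\lambda_k=\lambda_0/\sqrt{k+1}$, then $E_{k(n)}=O(n^{-1/2})$.*

*(ii) If $\lambda_k=\lambda_0/(\sqrt{k+1}\log(k+2))$, then $E_{k(n)}=O(n^{-1/2}\log n)$, and the whole sequence converges to a stationary point.*

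*Proof.* In both cases $S(n,2n)=O(1)$. The first estimate in (4.14) gives $(\Delta_{k(n)})_+\le C/\sum_{k=n}^{2n-1}\lambda_k$. The second then gives the stated rates. The thresholds in (ii) are square summable, so Theorem 4.1(iii) applies. □

**Theorem 4.2.** *Assume (4.3) and $\sum_k\lambda_k^2<\infty$. Then the output sequence of Algorithm 2.2 converges to a global minimizer of (1.2). All but $O(\sqrt M)$ of the first $M$ steps belong to a single copy. The least value of $F(\mathcal U^k)$ over these steps is $\min_{\mathcal D}F+O(1/\Lambda_{\lfloor M/2\rfloor})$. The implied constants depend on the data and the run.*

*Proof.* For copy $i$, the proofs of Lemmas 4.1 and 4.2 apply with $F_i$ in place of $F$, $F_{i_k}$ and $G_{A_k}$. Taking $\mathcal Z=\mathcal Z_{\{i\}}$ in (4.2) gives
$$\sum_{k\ge1}\lambda_k\big(F_i(\mathcal U^k)-p_{\{i\}}\big)\le C, \tag{4.16}$$
and the terms are nonnegative. Hence some cluster point minimizes $F_i$ on $\mathcal D$. Using that point as $\mathcal Z$ in (4.2), and letting $a\to\infty$ along a subsequence converging to it, shows that the whole copy converges to it.

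Let $p^*=\min_ip_{\{i\}}=\min_{\mathcal D}F$. By (4.16), in round $n$ we have $0\le v_i-p_{\{i\}}\le C/\Lambda_n$. Since $\Lambda_n\to\infty$, for large $n$ the test in Step 2 is passed exactly by the indices with $p_{\{i\}}=p^*$. Thus $\ell$ is eventually constant, and the output converges to some $\mathcal X^*\in\mathcal D$ with $F(\mathcal X^*)\le F_\ell(\mathcal X^*)=p^*$.

The first $M$ steps involve $O(\sqrt M)$ rounds. Once $\ell$ is constant, each round has only $N-1$ steps in other copies. For large $M$, copy $\ell$ therefore receives at least $M/2$ steps, and (4.16) gives the rate. □

**Theorem 4.3.** *Let $F_1,\dots,F_N:\mathbb R^d\to\mathbb R$ be arbitrary convex functions, let $F=\min_iF_i$, and let $\mathcal D$ be nonempty, compact and convex, with projection $\Pi_{\mathcal D}$. Under (4.3), consider*
$$\mathcal U^0\in\mathcal D,\qquad\mathcal U^{k+1}=\Pi_{\mathcal D}(\mathcal U^k-\lambda_k\mathcal V^k),\qquad\mathcal V^k\in\operatorname{conv}\bigcup_{i\in J(\mathcal U^k)}\partial F_i(\mathcal U^k).$$
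*Call $\mathcal X$ stationary if it minimizes $G_{J(\mathcal X)}$ on $\mathcal D$. Then all assertions of Theorem 4.1 about $\{\mathcal U^k\}$ hold.*

*Proof.* Let $L\ge1$ bound the subgradients of all $F_i$ on $\mathcal D$. Then $\|\mathcal U^{k+1}-\mathcal U^k\|\le L\lambda_k$. For $\mathcal Z\in\mathcal D$, the subgradient inequality gives
$$\|\mathcal U^{k+1}-\mathcal Z\|^2\le\|\mathcal U^k-\mathcal Z\|^2-2\lambda_k\big(F(\mathcal U^k)-G_{J(\mathcal U^k)}(\mathcal Z)\big)+L^2\lambda_k^2.$$
Since $J(\mathcal U^k)\subseteq A_k$, (4.2) holds. Lemmas 4.3–4.5 and the proof of Theorem 4.1 use only (2.2), (4.2), boundedness, and the convexity and Lipschitz continuity of the $F_i$ on $\mathcal D$. □

## 5. Failure of Summable Thresholds

A summable schedule can stop the iterates before they reach a solution. A similar effect was observed for augmented Lagrangian methods in [11]. Here it occurs for a rank-one tensor on which (1.2) has exactly one stationary point.

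Let $I_1=\cdots=I_N=n\ge3$, let $\mathbf 1$ be the all-ones tensor, and put
$$\Omega=\{(i_1,\dots,i_N):\ i_1+\cdots+i_N\equiv0\text{ or }1\pmod n\},\qquad\mathcal T=t\mathbf 1.$$
Then $|\Omega|=2n^{N-1}$. Assume that $t'=t-\delta/\sqrt{|\Omega|}>0$.

**Theorem 5.1.** *For these data, $t'\mathbf 1$ is the only stationary point of (1.2). Suppose that $P_{\overline\Omega}(\mathcal Y^0)=0$ and that $\Lambda=\sum_{k\ge0}\lambda_k$ satisfies*
$$3\Lambda<t'(n-2)n^{N/2-1}. \tag{5.1}$$
*Then Algorithm 2.1 converges to a nonstationary point.*

*Proof.* Let $\mathcal M=P_\Omega(\mathbf 1)$, and let $Q$ be the cyclic shift matrix of order $n$. For every $j$,
$$\mathcal M_{(j)}\mathcal M_{(j)}^\top=n^{N-2}(2I+Q+Q^\top).$$
So the largest singular value of $\mathcal M_{(j)}$ is $\sigma=2n^{N/2-1}$. It is simple, and both of its singular vectors are constant. For $\mathcal X\in\mathcal D$,
$$\sigma f_j(\mathcal X)\ge\langle\mathcal M,\mathcal X\rangle\ge t|\Omega|-\delta\sqrt{|\Omega|}=t'|\Omega|=\sigma f_j(t'\mathbf 1).$$
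Equality in the first inequality forces $\mathcal X$ to be a nonnegative multiple of $\mathbf 1$. Since $t'\mathbf 1\in\mathcal D$, it is the unique minimizer on $\mathcal D$ of every $f_j$, and hence of every $G_J$. By Theorem 3.1, it is the only stationary point.

By (2.1), (2.2) and summability, the iterates converge to some $\overline{\mathcal U}\in\mathcal D$. Let $\mathcal B=\mathbf 1-\mathcal M$, which is supported on $\overline\Omega$. For every $j$,
$$f_j(\mathcal B)\le n^{N/2}+n\sigma=3n^{N/2}.$$
Step 4 of the algorithm does not change the entries in $\overline\Omega$. By Lemma 3.1, every subgradient $\mathcal W$ of $f_j$ satisfies $|\langle\mathcal W,\mathcal B\rangle|\le f_j(\mathcal B)$. Hence (1.3) gives $|\langle\mathcal Y^{k+1}-\mathcal Y^k,\mathcal B\rangle|\le3n^{N/2}\lambda_k$. Summing and using (5.1), we obtain
$$\langle\overline{\mathcal U},\mathcal B\rangle\le3n^{N/2}\Lambda<t'(n-2)n^{N-1}=\langle t'\mathbf 1,\mathcal B\rangle.$$
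Therefore $\overline{\mathcal U}\ne t'\mathbf 1$. □

For any fixed summable schedule, (5.1) holds when $t$ is large. Combining this with Theorem 4.1 gives the following.

**Corollary 5.1.** *Fix positive thresholds with $\sum\lambda_k^2<\infty$. Algorithm 2.1 converges to a stationary point for all data and all starting points if and only if $\sum\lambda_k=\infty$.*

**Remark 5.1.** The experiments in [16] use $\lambda_0=\|P_\Omega(\mathcal T)\|$, $\rho=0.92$ and $\delta=0.1$. With $t=1$ and the zero starting point, (5.1) becomes
$$37.5\sqrt2<t'(n-2)/\sqrt n.$$
This holds for $N=3$ and $n\ge3000$. Any other $\rho\in(0,1)$ likewise fails for large $n$.

The auxiliary condition (4.3) of [16] holds for all large $k$ in this example. Indeed, $\lambda_{k+1}/\lambda_k=\rho<1$, and the two sums of nuclear norms in that condition have the same positive limit. The proof in [16] takes the limits of $(\mathcal Y^{k-1}-\mathcal X^k)/\lambda_{k-1}$ and $(\mathcal X^k-\mathcal Y^k)/\lambda_{k-1}$ to be opposite. This requires $(\mathcal Y^{k-1}-\mathcal Y^k)/\lambda_{k-1}\to0$ along the subsequence, which is not established there.

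## 6. Concluding Remarks

With square summable, nonsummable thresholds, the whole MIN-MAX sequence converges to a stationary point in the sense of (3.1), at an unchanged cost per step. Under the same condition, Algorithm 2.2 converges to a global minimizer.

The rates in Corollary 4.1 concern a selected iterate, and their constants depend on the data and the run. We do not prove a last-iterate rate, whole-sequence convergence for $\lambda_k=\lambda_0/\sqrt{k+1}$, or local minimality of the limit of Algorithm 2.1. The counterexample does not conflict with the good results reported in [16] for random samples. It shows that geometric thresholds require further assumptions on the data.
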